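\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{geometry}
\usepackage[colorlinks,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{setting}[theorem]{Setting}

\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pm}{\mathbb{P}}
\newcommand{\Qm}{\mathbb{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}

\title{\Large\bf Non-convergence of stochastic gradient descent with small \\ initialization for deep ReLU networks of any width}
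\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Stochastic gradient descent cannot train a ReLU network that is inactive from the start.
However, a random network is likely to be inactive only if its depth is exponential in its width.
In this paper, we prove that the algorithm itself deactivates the network if the initialization is small.
This happens for every architecture with at least two hidden layers, every finite training set with non-constant labels in $[0,1]$, every batch size of at least two, and every constant step size of at most $1/10$.
If the width is $W$ and the parameters are initialized at scale $W^{-\lambda}$ for some $\lambda>1$, then, with probability tending to one as $W\to\infty$, the network is nearly constant at all times and its last hidden layer dies on the whole training set.
A stretched exponential number of restarts does not help.
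All layers are trained, and there is no weight decay, clipping, or added noise.
An example shows that gradient flow can reach zero risk from the same initial values.
\end{abstract}

\section{Introduction}

Deep neural networks (DNNs) are usually trained with stochastic gradient descent (SGD) from a random initialization.
It is a basic problem in the theory of machine learning to decide when this procedure finds a good approximation of the target function.
Convergence is known if the number of random initializations is very large \cite{JenWelti} and, for the training error, if the network is very wide and the initial weights are sufficiently large \cite{ALS,ZCZG}.
In the other direction, Cheridito, Jentzen, and Rossmannek \cite{CJR} showed that SGD can fail completely, in the sense that no iterate of any trajectory does better than a constant function.
For symmetric initializations and width $W$, their result needs a depth of order $W^2 2^{W(W+1)}$.
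At such depths, some layer is inactive before the training begins; see also \cite{LSSK}.
This mechanism cannot explain a failure for networks of realistic shape, because a network of constant width $W$ and depth $D$ is initially active with probability at least $(1-2^{-W})^D$; see \cite{RisterRubin}.
Later work has shown for many architectures and optimizers that the risk does not converge to its exact optimal value \cite{JenRie,HJT,DJR}.
For wide networks, these results leave open that it comes close.
There are also lower bounds on the training time of deep linear networks \cite{Shamir,HXP}, and there are special data distributions on which the training of wide shallow networks is inconsistent \cite{HolzSte}.

Here we show that complete failure requires neither a large depth, nor a narrow layer, nor special data.
If the initialization is small, then the sampling noise of SGD kills the network during the training.
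Small initializations are widely studied as a model of feature learning.
For gradient flow, they lead to a long plateau near the origin, followed by an escape; see, e.g., \cite{JGSHG,KumarHaupt,BSJ,RawalDeWeese}.
For weights of order $1/W$, it is shown in \cite{HCG} that the plateau outlasts any fixed number of steps as $W\to\infty$.
We prove that for SGD and ReLU networks with biases, with overwhelming probability, the plateau never ends.
Theorem~\ref{thm_intro} below is a special case of our main result, Theorem~\ref{thm_main}.

Fix an input dimension $d\in\N$.
An architecture is a vector $a=(a_0,\dots,a_D)\in\N^{D+1}$ with $a_0=d$ and $a_D=1$.
It has depth $D$ and width $W=\max\{a_1,\dots,a_{D-1}\}$.
A parameter vector $\theta\in\R^{\mathcal P(a)}$ consists of matrices $w_j\in\R^{a_j\times a_{j-1}}$ and biases $b_j\in\R^{a_j}$, $j\in\{1,\dots,D\}$.
With $\mathcal A_j(x)=w_jx+b_j$ and the componentwise ReLU function $\rho(x)=\max\{x,0\}$, its realization is
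\begin{equation}
\cR^\theta_a=\mathcal A_D\circ\rho\circ\mathcal A_{D-1}\circ\dots\circ\rho\circ\mathcal A_1 .
\end{equation}
Let $(x_k,y_k)\in[-1,1]^d\times[0,1]$, $k\in\{1,\dots,K\}$, be a training set.
In step $t\in\N_0$, a batch of $M$ indices is drawn independently and uniformly from $\{1,\dots,K\}$, and $q_{t,k}$ denotes the relative frequency of the index $k$ in this batch.
SGD with step size $\gamma$ is the recursion
\begin{equation}
\label{eq_sgd}
\Theta_{t+1}=\Theta_t-\gamma\nabla\cL_t(\Theta_t),\qquad \cL_t(\theta)=\sum_{k=1}^Kq_{t,k}\big|\cR^\theta_a(x_k)-y_k\big|^2,
\end{equation}
where the gradient is computed by backpropagation with the usual convention $\rho'(0)=0$.

\begin{theorem}
\label{thm_intro}
Let $M\ge2$, $\gamma\in(0,\frac1{10}]$, $\lambda>1$, and assume that $y_1,\dots,y_K$ are not all equal.
Then there exist $C,\delta>0$, depending only on $d$, $M$, $\gamma$, $\lambda$, and the labels, with the following property.
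Let $a$ be any architecture of depth $D\ge3$, let $0<c\le W^{-\lambda}$, and let $\Theta_0$ be uniformly distributed on $[-c,c]^{\mathcal P(a)}$ and independent of the batches.
Then, with probability at least $1-C\exp(-c^{-\delta})$,
\begin{enumerate}[(i)]
\item one has $|\cR^{\Theta_t}_a(x)-\cR^{\Theta_t}_a(x')|\le c$ for all $t\in\N_0$ and $x,x'\in[-1,1]^d$, and
\item all parameters except the output bias converge as $t\to\infty$, and in the limit every neuron of the last hidden layer has output zero on every training input.
\end{enumerate}
\end{theorem}

To compare this with \cite{CJR}, let $\mu$ be any probability measure on $[-1,1]^d$ and $\cE\colon[-1,1]^d\to[0,1]$ any measurable target function.
Take $c=W^{-\lambda}$, and let $(\Theta^n_t)_{t\in\N_0}$, $n\in\N$, be independent runs of the algorithm.
Then (i) and a union bound give
\begin{equation}
\label{eq_risk}
\liminf_{a\colon D\ge3,\ W\to\infty}\E\bigg[\inf_{n\le\exp(W^\delta)}\,\inf_{t\in\N_0}\int\big|\cR_a^{\Theta^n_t}(x)-\cE(x)\big|\,\mu(dx)\bigg]\ge\inf_{b\in\R}\int|b-\cE(x)|\,\mu(dx).
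\end{equation}
The right-hand side is the risk of the best constant, which is also the lower bound in \cite{CJR}.
There, it is attained along special sequences of extremely deep networks.
In \eqref{eq_risk}, it holds along every sequence of architectures with at least two hidden layers and growing width.
Moreover, Theorem~\ref{thm_main} needs only the last three affine maps to be small.
They may be preceded by any trainable feature map that is locally bounded and Lipschitz continuous in its parameters.

The failure is caused by the random batches.
Proposition~\ref{prop_flow} gives a task on which gradient flow, started from arbitrarily small random weights, reaches zero risk with probability at least about $1/2$, whereas SGD from the same initial values dies.
Proposition~\ref{prop_shallow} shows that Theorem~\ref{thm_intro} is false for $D=2$.
We also point out what is not covered.
Unlike \cite{CJR}, we need a finite training set, a constant step size, and $M\ge2$.
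The constants come from a compactness argument, so we have no explicit bound on $C$, and we expect it to be large.
Finally, the initialization schemes of Glorot and He correspond to $\lambda=1/2$, and we do not know what happens for $1/2<\lambda\le1$.

It has been observed before that gradient noise can pull parameters towards degenerate points.
Label noise shrinks parameters \cite{BGVV,HWLM}.
A saddle attracts the linearized SGD dynamics if the noise is strong compared to the signal \cite{ZLGU}, and \cite{CKYG} gives a related local criterion for a diffusion model of SGD.
In \cite{CHNY}, neurons are proved to die if a single layer is trained with a large step size on orthonormal inputs with purely random labels.
The shrinking effect known from these works is the starting point of our argument.
Consider a neuron of the last hidden layer with outgoing weight $v$, and suppose that its preactivation has the same value $u>0$ on all inputs.
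To leading order, a step that changes the output bias by $\Delta$ multiplies $u\pm v$ by $1\pm\Delta$.
The increments $\Delta$ have bounded sums, but their squares do not.
So $u$ and $v$ decay.

This decay stops as soon as $u$ is comparable to the differences between the preactivations on the training inputs, since from then on the data make $|v|$ grow.
Our analysis is mainly concerned with this regime.
Every step shifts all preactivations by a multiple of $v$.
Hence, the growth of $|v|$ eventually allows a single batch to push all of them below zero.
The neuron is then inactive, but it can be revived, because the other neurons keep moving the earlier layers.
The central estimate, Proposition~\ref{prop_neuron}, bounds the total activity of a neuron, including all revivals, in terms of its initial size and the total motion of its input.
With two or more hidden layers, this motion is only a small multiple of the activity of the layer, and the estimate closes.

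In Section~\ref{sec_setting}, we formulate the general setting.
Section~\ref{sec_frozen} treats an idealized neuron whose input does not move.
Section~\ref{sec_neuron} contains the bound on the total activity, and in Section~\ref{sec_main} we deduce the main results.

\section{Mathematical description of the training procedure}
\label{sec_setting}

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm, $\|\cdot\|$ for the spectral norm, and $\odot$ for the componentwise product.
Furthermore, $x^+=\max\{x,0\}$ and $x^-=(-x)^+$.
The following objects are fixed in Sections~\ref{sec_setting}--\ref{sec_main}.

\begin{setting}
\label{set_data}
Let $K,M\ge2$ be integers, $\gamma\in(0,\frac1{10}]$, $h=2\gamma$, and $J=[-\frac18,\frac98]$.
Let $y\in[0,1]^K$ satisfy $y_-:=\min_ky_k<y_+:=\max_ky_k$.
Let $\cQ$ be the set of probability vectors in $\R^K$ whose entries are multiples of $1/M$.
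Let $q_t$, $t\in\N_0$, be i.i.d.\ with values in $\cQ$, each distributed as the vector of relative frequencies of $M$ independent uniform draws from $\{1,\dots,K\}$.
Let $\cF_t=\sigma(q_0,\dots,q_{t-1})$.
\end{setting}

We call the elements of $\cQ$ batches.
Every batch has probability at least $K^{-M}$.
The unit vector $e_k$ is the batch that consists of $M$ copies of the $k$-th sample.

The networks we consider consist of a feature map $\psi$ with parameter $\vartheta$, followed by two ReLU layers and an affine read-out.
The matrix $\psi'$ below stands for the Jacobian of $\psi$ in $\vartheta$ that is used by backpropagation.
Only its norm matters.

\begin{setting}
\label{set_net}
Let $\cX$ be a set, $x_1,\dots,x_K\in\cX$, $\Lambda\ge1$, $P\in\N_0$, and $m,\bar m,n\in\N$.
Fix $\vartheta_0\in\R^P$, $\bar w_0\in\R^{\bar m\times n}$, $\bar b_0\in\R^{\bar m}$, $w_0\in\R^{m\times\bar m}$, $b_0,v_0\in\R^m$, and $\beta_0\in J$.
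Let $\psi\colon\R^P\times\cX\to\R^n$ and $\psi'\colon\R^P\times\cX\to\R^{n\times P}$ satisfy
\begin{equation}
\label{eq_backbone}
|\psi(\vartheta,x)|\le\Lambda,\qquad\|\psi'(\vartheta,x)\|\le\Lambda,\qquad|\psi(\vartheta,x)-\psi(\tilde\vartheta,x)|\le\Lambda|\vartheta-\tilde\vartheta|
\end{equation}
for all $x\in\cX$ and all $\vartheta,\tilde\vartheta$ within distance $1/\Lambda$ of $\vartheta_0$.
For $t\in\N_0$, define recursively
\begin{equation}
\begin{gathered}
\phi_t(x)=\rho\big(\bar w_t\psi(\vartheta_t,x)+\bar b_t\big),\qquad z_t(x)=w_t\phi_t(x)+b_t,\qquad f_t(x)=v_t^\top\rho(z_t(x))+\beta_t,\\
r_{t,k}=h\big(y_k-f_t(x_k)\big),\qquad\Gamma_{t,k}=r_{t,k}\ind{z_t(x_k)>0}\odot v_t,\qquad\bar\Gamma_{t,k}=\ind{\phi_t(x_k)>0}\odot w_t^\top\Gamma_{t,k},
\end{gathered}
\end{equation}
and
\begin{equation}
\label{eq_updates}
\begin{aligned}
\beta_{t+1}&=\beta_t+\textstyle\sum_kq_{t,k}r_{t,k},& v_{t+1}&=v_t+\textstyle\sum_kq_{t,k}r_{t,k}\rho(z_t(x_k)),\\
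b_{t+1}&=b_t+\textstyle\sum_kq_{t,k}\Gamma_{t,k},& w_{t+1}&=w_t+\textstyle\sum_kq_{t,k}\Gamma_{t,k}\phi_t(x_k)^\top,\\
\bar b_{t+1}&=\bar b_t+\textstyle\sum_kq_{t,k}\bar\Gamma_{t,k},&\bar w_{t+1}&=\bar w_t+\textstyle\sum_kq_{t,k}\bar\Gamma_{t,k}\psi(\vartheta_t,x_k)^\top,\\
&&\vartheta_{t+1}&=\vartheta_t+\textstyle\sum_kq_{t,k}\psi'(\vartheta_t,x_k)^\top\bar w_t^\top\bar\Gamma_{t,k}.
\end{aligned}
\end{equation}
\end{setting}

If $\psi$ is the output of the first $D-3$ hidden layers of a fully connected network, with $\psi(\vartheta,x)=x$ for $D=3$, then \eqref{eq_updates} is the recursion \eqref{eq_sgd}.

\section{Neurons with frozen input}
\label{sec_frozen}

In this section, we study one neuron of the last hidden layer under two idealizations: the differences between its preactivations do not change, and the output of the network equals the output bias $\beta$.
We describe the neuron by its largest preactivation $u$, its outgoing weight $v$, and the gaps $G_k$ between $u$ and the preactivation on the $k$-th sample.
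Since this model will arise as a limit, gaps may be infinite, and a sample with preactivation zero may count as active or as inactive.

\begin{definition}
\label{def_safe}
Let $\Xi=\{(u,v,G,\beta)\in\R\times\R\times[0,\infty]^K\times J\colon\min_kG_k=0\}$.
A configuration is a pair $(\xi,S)$, where $\xi=(u,v,G,\beta)\in\Xi$, $u>0$, and $\{k\colon G_k<u\}\subseteq S\subseteq\{k\colon G_k\le u\}$.
We write $r_k=h(y_k-\beta)$ and define $T_q(\xi,S)=(u',v',G,\beta')\in\Xi$ for $q\in\cQ$ by
\begin{equation}
u'=u+v\sum_{k\in S}q_kr_k,\qquad v'=v+\sum_{k\in S}q_kr_k(u-G_k),\qquad\beta'=\beta+\sum_{k=1}^Kq_kr_k.
\end{equation}
A set $\Sigma$ of configurations is safe if the following holds for all $(\xi,S)\in\Sigma$ and $q\in\cQ$: one has $u'\ge0$, and if $u'>0$, then $(T_q(\xi,S),S')\in\Sigma$ for some $S'$.
\end{definition}

By applying the batch $q$ we mean passing to such a configuration $(T_q(\xi,S),S')\in\Sigma$.
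Note that $|r_k|\le1/4$, that $u'$ and $v'$ are affine in $q$, and that
\begin{equation}
\label{eq_pm}
u'\pm v'=\Big(1\pm\sum_{k\in S}q_kr_k\Big)(u\pm v)\mp\sum_{k\in S}q_kr_kG_k.
\end{equation}
The model is symmetric under $(y,\beta,v)\mapsto(1-y,1-\beta,-v)$.
We first examine what happens if one batch with two different labels is applied repeatedly.
This is the only place where $M\ge2$ is needed.

\begin{lemma}
\label{lem_orbit}
Let $\Sigma$ be safe and $(\xi,S)\in\Sigma$.
Assume $G_i=0$ and $y_i>y_k$, and let $q^*=\frac1Me_i+(1-\frac1M)e_k$.
Then $q^*$ can be applied infinitely often, and every resulting sequence $(u_t,v_t,G,\beta_t,S_t)_{t\in\N_0}$ has the following properties.
\begin{enumerate}[(i)]
\item If $G_k=\infty$, then $u_0+v_0\ge0$ and $u_t-v_t\to0$. If, in addition, $u_0+v_0>0$, then $u_t\to\infty$.
\item If $0<G_k<\infty$, then $u_t+v_t=0$ for all large $t$.
\end{enumerate}
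\end{lemma}

\begin{proof}
The batches $e_i$ and $e_k$ both give $u'\ge0$.
If $q^*$ gave $u'=0$, then so would both of them.
This would mean $r_iv=-u=\ind{k\in S}r_kv$, which is impossible since $u>0$ and $r_i\ne r_k$.
So $q^*$ can always be applied.

The sequence $\beta_t$ converges geometrically to $y^*=\frac1My_i+(1-\frac1M)y_k\in(y_k,y_i)$.
Hence, $\pi_t=\frac hM(y_i-\beta_t)$ has a limit $\pi\in(0,1)$, and $\varepsilon_t=h(y^*-\beta_t)$ tends to zero geometrically.
We have
\begin{equation}
\label{eq_orbit}
(u_{t+1},v_{t+1})=\begin{cases}(u_t+\pi_tv_t,\ v_t+\pi_tu_t)&\text{if }k\notin S_t,\\(u_t+\varepsilon_tv_t,\ v_t+\varepsilon_tu_t+(\pi_t-\varepsilon_t)G_k)&\text{if }k\in S_t.\end{cases}
\end{equation}
In the first case, $u_t\pm v_t$ is multiplied by $1\pm\pi_t$.
Together with $u_t>0$, this proves (i).

Now let $0<G_k<\infty$.
Suppose first that $k\in S_t$ for all large $t$.
Then $|u_t|+|v_t|=O(t)$, so $u_t$ converges and $v_t\to\infty$.
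For large $t$, the batch $e_k$ then gives $u'=u_t+h(y_k-\beta_t)v_t<0$, which contradicts safety.

Suppose next that there are infinitely many entrance times, that is, times $t$ with $k\notin S_t$ and $k\in S_{t+1}$.
At a late entrance time, $u_t\le G_k\le u_t+\pi_tv_t$, and so $u_t+v_t>0$.
In each later step $s$, the quantity $u_s+v_s$ is multiplied by at least $1-|\varepsilon_s|$, and at entrance times it is multiplied by $1+\pi_s$.
It therefore tends to infinity, and $v_t\to\infty$ along the entrance times.
Let $t$ be an entrance time with $v_t\ge G_k$, and let $s>t$ be such that $k\in S_j$ for all $t<j<s$.
By \eqref{eq_orbit}, we have $|u_j|+|v_j|\le C(j-t)v_t$ for $t<j\le s$, where $C$ does not depend on $s$ and $t$.
Thus,
\begin{equation}
u_s\ge v_t\Big(\pi_t-C\sum_{j>t}(j-t)|\varepsilon_j|\Big).
\end{equation}
For large $t$, this exceeds $G_k$, so $k\in S_s$.
By induction, $k\in S_s$ for all $s>t$, a contradiction.

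Hence, $k\notin S_t$ for all large $t$.
Then $0<u_t\le G_k$ and $u_t-v_t\to0$, so $u_t+v_t$ is bounded.
Since it is multiplied by $1+\pi_t$ in every late step, it must vanish.
\end{proof}

The next lemma shows that safe sets contain only two degenerate kinds of configurations.

\begin{lemma}
\label{lem_safe}
Every configuration in a safe set $\Sigma$ has at least one of the following properties:
\begin{enumerate}[(a)]
\item $r_kG_k=0$ for all $k\in S$;
\item all $k$ with $G_k<\infty$ have the label $y_+$, or all of them have the label $y_-$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since batches do not change the gaps, we may assume that all configurations in $\Sigma$ have the same gap vector $G$.

\emph{Case 1: there are $i,k$ with $G_i=0<G_k<\infty$ and $y_i\ne y_k$.}
By symmetry, let $y_i>y_k$, and let $q^*,y^*$ be as above.
No configuration in $\Sigma$ satisfies
\begin{equation}
\label{eq_forbidden}
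u+v>0\quad\text{and}\quad\beta\ge y_k.
\end{equation}
Indeed, by \eqref{eq_pm}, these two conditions are preserved by $q^*$, which would contradict Lemma~\ref{lem_orbit}(ii).

We claim that $u+v=0$ on $\Sigma$.
Otherwise, start from a configuration with $u+v\ne0$.
By Lemma~\ref{lem_orbit}(ii), repeated application of $q^*$ leads to a configuration with $u+v\ne0$ at which $q^*$ gives $u'+v'=0$.
There, $|v|-u/4\le|v'|=u'\le u+|v|/4$.
So $|v|\le5u/3$, and every batch gives $u'>0$.
By \eqref{eq_pm}, the batch $e_i$ gives $u'+v'\ne0$.
Since $q^*$ lies strictly between $e_i$ and $e_k$, one of these two batches gives $u'+v'>0$.
Both preserve the condition $\beta\ge y_k$.
As \eqref{eq_forbidden} is excluded, we must have $\beta<y_k$ at the present configuration.
Now apply $e_i$, which keeps $u+v\ne0$, and repeat the argument.
This produces an infinite sequence of batches from $\{q^*,e_i\}$ along which $\beta<y_k$ infinitely often.
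But both batches give $\beta'\ge(1-h)\beta+hy^*$, and $y^*>y_k$.
This contradiction proves the claim.

In particular, $|v|=u$ on $\Sigma$, so every batch gives $u'>0$ and hence $u'+v'=0$.
Using \eqref{eq_pm} for the batches $e_j$, $j\in S$, we obtain (a).

\emph{Case 2: there are no such $i,k$.}
Suppose that (a) and (b) both fail at some configuration.
Then there is an index $j$ with $0<G_j<\infty$, all indices with finite gap have the label $y_j$, and $y_-<y_j<y_+$.
Choose $k_\pm$ with $y_{k_\pm}=y_\pm$.
Both have infinite gaps.
By Lemma~\ref{lem_orbit}(i) and its mirror image, $|v|\le u$ on $\Sigma$.
By symmetry, we may assume that $u+v>0$ at some configuration.
Given $\varepsilon>0$, Lemma~\ref{lem_orbit}(i) with $k=k_-$ yields a configuration in $\Sigma$ with $u>G_j$ and $u-v<\varepsilon$.
The batch $e_{k_+}$ does not change $u$ and $v$.
We apply it until $r_j\le-h(y_+-y_j)/2$.
Then the batch $e_j$ gives $u'>0$ and
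\begin{equation}
u'-v'=(1-r_j)(u-v)+r_jG_j\le2\varepsilon-h(y_+-y_j)G_j/2.
\end{equation}
For small $\varepsilon$, this contradicts $|v'|\le u'$.
\end{proof}

Under property (a), the dynamics of $(u,v)$ is linear.
We shall have to avoid those exponents $\alpha$ for which the $\alpha$-th moment of such a linear system neither grows nor decays.

\begin{definition}
A number $\alpha>0$ is critical if there exist a non-empty set $I\subseteq\{1,\dots,K\}$, a sign $\sigma\in\{-1,1\}$, and a Borel probability measure $\mu$ on $J$ such that, for all bounded measurable $\varphi\colon J\to\R$,
\begin{equation}
\label{eq_critical}
\int\E\Big[\Big(1+\sigma\sum_{k\in I}q_kr_k\Big)^\alpha\varphi(\beta')\Big]\mu(d\beta)=\int\varphi\,d\mu.
\end{equation}
Here, $q$ is a random batch, and $r_k$ and $\beta'$ are as in Definition~\ref{def_safe}.
\end{definition}

\begin{lemma}
\label{lem_critical}
There are only finitely many critical numbers.
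\end{lemma}

\begin{proof}
We fix $I$ and $\sigma$ and show that at most one $\alpha$ is critical for this pair.
For $\beta\in J$ and a word $\mathbf q=(q_0,\dots,q_{T-1})\in\cQ^T$, let $\beta_0=\beta,\beta_1,\dots$ be the successive values of the output bias, and put
\begin{equation}
\Phi(\beta,\mathbf q)=\sum_{t<T}\log\Big(1+\sigma h\sum_{k\in I}q_{t,k}(y_k-\beta_t)\Big).
\end{equation}
Changing $\beta$ within $J$ changes $\beta_t$ by at most $\frac54(1-h)^t$.
So it changes $\Phi$ by at most $\sum_t\frac43h\cdot\frac54(1-h)^t<2$.
Let $\Phi_T=\Phi(0,\mathbf q)$ for a random word of length $T$.
Iterating \eqref{eq_critical} gives $\int\E[e^{\alpha\Phi(\beta,\mathbf q)}]\mu(d\beta)=1$, and hence $e^{-2\alpha}\le\E[e^{\alpha\Phi_T}]\le e^{2\alpha}$.
If this holds for two exponents $\alpha_1<\alpha_2$, then
\begin{equation}
e^{-2\alpha_1}\le e^{-\alpha_1B}+e^{\alpha_1B}\,\Pm(|\Phi_T|\le B)+e^{2\alpha_2-(\alpha_2-\alpha_1)B}
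\end{equation}
for all $B>0$.
So there is a $B$ with $\inf_T\Pm(|\Phi_T|\le B)>0$.

We rule this out with Erd\H{o}s' argument for the Littlewood--Offord problem \cite{Erdos}.
Choose $i\in I$ and $k$ with $y_k\ne y_i$.
Along $e_i,e_i,\dots$, the sum $\Phi$ stays bounded.
Along $e_i,e_k,e_i,e_k,\dots$, the bias approaches a cycle of period two with increments $r$ and $-r$, where $r\ne0$.
The contribution of one period tends to $\log(1-r^2)$ or $\log(1+\sigma r)$, so $|\Phi|\to\infty$.
Hence, there are words $\mathbf q^-,\mathbf q^+$ of equal length and equal probability with $\Phi(0,\mathbf q^+)-\Phi(0,\mathbf q^-)>2B+6$.
Replacing $\mathbf q^-$ by $\mathbf q^+$ inside any longer word increases $\Phi$ by more than $2B$.

Cut the random word into blocks of this length.
Condition on the positions of the blocks that belong to $\{\mathbf q^-,\mathbf q^+\}$ and on all letters outside of them.
If there are $n$ such blocks, the $2^n$ possible choices are equally likely, and those with $|\Phi_T|\le B$ form an antichain.
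By Sperner's theorem, their conditional probability is at most $\binom n{\lfloor n/2\rfloor}2^{-n}$.
Since $n\to\infty$ in probability as $T\to\infty$, we obtain $\Pm(|\Phi_T|\le B)\to0$, a contradiction.
\end{proof}

\section{Upper bounds for the total activity of a neuron}
\label{sec_neuron}

We now remove the two idealizations.
In the next definition, $g_t$ is the difference between the output of the network and the output bias, and $p_t$ is the motion of the input of the neuron.
Both may depend on the past in an arbitrary way.

\begin{definition}
\label{def_neuron}
Let $\kappa\in(0,\frac18]$.
A $\kappa$-neuron consists of a bounded stopping time $\tau$ and an adapted process $(z_t,v_t,\beta_t,g_t)$ in $\R^K\times\R\times\R\times\R^K$ such that $\beta_0\in J$ and, for all $t<\tau$, one has $|g_t|_\infty\le\kappa$ and
\begin{equation}
\beta_{t+1}=\beta_t+\sum_kq_{t,k}r_{t,k},\qquad v_{t+1}=v_t+\sum_kq_{t,k}r_{t,k}z_{t,k}^+,\qquad\text{where }r_{t,k}=h(y_k-\beta_t-g_{t,k}).
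\end{equation}
We write $u_t=\max_kz_{t,k}$, $S_t=\{k\colon z_{t,k}>0\}$, and $\Delta_t=\sum_{k\in S_t}q_{t,k}r_{t,k}$.
The perturbation $p_t\in\R^K$ and the activity $\chi_t$ are defined by
\begin{equation}
\label{eq_activity}
z_{t+1,k}=z_{t,k}+\Delta_tv_t+p_{t,k},\qquad\chi_t=u_t^++|v_t|\max_{k\in S_t}|r_{t,k}|,
\end{equation}
where $\max\emptyset=0$.
\end{definition}

By induction, $\beta_t\in J$ for $t\le\tau$, and $|r_{t,k}|\le1/4$ for $t<\tau$.
In the rest of this section, we fix $\alpha\in(0,1)$, and $C$ denotes constants that depend only on $\alpha$ and Setting~\ref{set_data}.
For a $\kappa$-neuron, we put
\begin{equation}
\begin{gathered}
R=|v_0|^\alpha+|z_0|_\infty^\alpha+\sum_{t<\tau}|p_t|_\infty^\alpha,\qquad A=\sum_{t<\tau}\chi_t^\alpha,\qquad U=\sum_{t<\tau}(u_t^+)^\alpha,\\
Z=\max_{t\le\tau}\big(|v_t|+|z_t|_\infty\big)^\alpha,\qquad O=\sum_{t<\tau}\ind{u_t>0}(u_{t+1}^-)^\alpha.
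\end{gathered}
\end{equation}
Our goal is to bound $\E[A]$ by a multiple of $\E[R]$.
The sum $O$ records how far below zero the neuron lands each time it is deactivated.
We first show that $Z$ and $O$ grow sublinearly in $U$.
Let $H(u,v)=(v^2-(u^+)^2)^+$.
This is a variant of the balance between adjacent layers, which is conserved by gradient flow \cite{DHL}.

\begin{lemma}
\label{lem_pathwise}
Every $\kappa$-neuron satisfies $Z+O\le C(R+R^{1-\alpha}U^\alpha)$.
\end{lemma}

\begin{proof}
Let $\varrho=|v_0|+|z_0|_\infty+\sum_{t<\tau}|p_t|_\infty$.
Then $\varrho^\alpha\le R$, and $u_t-z_{t,k}\le2\varrho$ for all $k$ and $t\le\tau$.
For $t<\tau$, let $\hat u_t=u_t+\Delta_tv_t$ and $\hat v_t=v_t+\Delta_tu_t$.
Then
\begin{equation}
\label{eq_error}
|u_{t+1}-\hat u_t|+|v_{t+1}-\hat v_t|\le\varepsilon_t:=|p_t|_\infty+\min\{u_t^+,\varrho\}.
\end{equation}
Put $B=\varrho+\sum_{t<\tau}\varepsilon_t\le2\varrho+\varrho^{1-\alpha}U$, $s_t=|v_t|+u_t^+$, and $s=\max_{t\le\tau}s_t$.
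We show that $s\le CB$.

We have $H(\hat u_t,\hat v_t)\le H(u_t,v_t)$.
Indeed, if $u_t\le0$, then $\Delta_t=0$.
If $u_t>0$ and $\hat u_t\ge0$, then $\hat v_t^2-\hat u_t^2=(1-\Delta_t^2)(v_t^2-u_t^2)$.
If $u_t>0>\hat u_t$, then $\Delta_tv_t<-u_t$, and so $\hat v_t^2\le v_t^2-u_t^2$.
By \eqref{eq_error}, $H$ therefore increases by at most $3s\varepsilon_t$ in step $t$.
So $H(u_t,v_t)\le B^2+3sB$ for all $t\le\tau$.

Fix $t\le\tau$, and let $t'$ be the last time in $\{0,\dots,t\}$ with $u_{t'}\le2\varrho$.
Then $s_{t'}\le\sqrt{B^2+3sB}+4B$.
For $t'<j<t$, all coordinates of $z_j$ are positive, so $\Delta_j=\beta_{j+1}-\beta_j$.
As $1+x\le e^x$, products of $1+\Delta_j$ or of $1-\Delta_j$ over consecutive such $j$ lie in $(0,e^{5/4}]$.
If $t'<t$, then $s_t=\max_\pm|u_t\pm v_t|$, and \eqref{eq_error} yields
\begin{equation}
s_t\le4\Big(s_{t'+1}+\sum_{t'<j<t}\varepsilon_j\Big)\le5s_{t'}+4B.
\end{equation}
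Thus, $s\le5\sqrt{B^2+3sB}+24B$, which implies $s\le CB$.

While $u_t\le0$, the vector $z_t$ changes only by $p_t$.
This shows, first, that $u_t^-\le s/4+\varrho$ for all $t\le\tau$, so that $Z\le CB^\alpha$.
Secondly, suppose $u_t>0\ge u_{t+1}$, and suppose that $u$ is next positive at time $t''\le\tau$.
Then $(u_{t+1}^-)^\alpha\le\sum_{t<j<t''}|p_j|_\infty^\alpha$.
These time intervals are disjoint, and at most one deactivation is not followed by a revival.
Hence, $O\le R+Z$.
\end{proof}

Next, we reduce $A$ to $U$ and show that times with $u_t\ll|v_t|$ contribute little to $U$.

\begin{lemma}
\label{lem_tight}
Let $Y=y_+-y_-$, $c_0=h^2Y/16$, $\kappa\le hY/16$, and $L\ge4/c_0$.
Then every $\kappa$-neuron satisfies $\E[A]\le C\,\E[U+R]$ and
\begin{equation}
\label{eq_tight}
\E\Big[\sum_{t<\tau}(u_t^+)^\alpha\ind{|v_t|\ge Lu_t}\Big]\le CL^{-\alpha}\,\E[U+R]+C\,\E[R+Z].
\end{equation}
\end{lemma}

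\begin{proof}
Let $V_t=\ind{t<\tau,\,u_t>0}(|u_{t+1}|+|p_t|_\infty)^\alpha$.
By Lemma~\ref{lem_pathwise}, $\sum_tV_t\le U+Z+O+R\le C(U+R)$.
If $t<\tau$, $k\in S_t$, and $q_t=e_k$, then
\begin{equation}
\label{eq_kick}
|r_{t,k}v_t|\le u_t+|u_{t+1}|+|p_t|_\infty.
\end{equation}
Given $\cF_t$, the batch $e_k$ for a maximizing index $k$ in \eqref{eq_activity} has probability $K^{-M}$.
So $\chi_t^\alpha\le2(u_t^+)^\alpha+K^M\E[V_t|\cF_t]$ on $\{t<\tau\}$, which proves the first claim.

Now let $t<\tau$ and $0<Lu_t\le|v_t|$.
We show that, with conditional probability at least $K^{-2M}$,
\begin{equation}
\label{eq_charge}
u_t^\alpha\le|p_t|_\infty^\alpha+Z\ind{\tau=t+1}+\big(\tfrac2{c_0L}\big)^\alpha(V_t+V_{t+1}).
\end{equation}
Taking expectations and summing over $t$ then gives \eqref{eq_tight}.
If $|r_{t,k}|\ge c_0$ for some $k\in S_t$, then \eqref{eq_kick} shows that \eqref{eq_charge} holds on $\{q_t=e_k\}$.
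Otherwise, choose $i$ with $z_{t,i}=u_t$ and $k$ with $|y_k-y_i|\ge Y/2$.
Then $|r_{t,k}|\ge hY/2-2h\kappa-c_0\ge hY/4$, and so $k\notin S_t$.
Consider the event $\{q_t=e_k,\,q_{t+1}=e_i\}$.
On it, $v_{t+1}=v_t$, $z_{t+1}=z_t+p_t$, and $|\beta_{t+1}-\beta_t|\ge hY/4$.
If $\tau=t+1$ or $|p_t|_\infty\ge u_t$, then \eqref{eq_charge} is clear.
If not, then $i\in S_{t+1}$, $u_{t+1}\le2u_t$, and $|r_{t+1,i}|\ge h^2Y/4-2h\kappa-c_0\ge c_0$.
So \eqref{eq_kick} at time $t+1$ gives $V_{t+1}^{1/\alpha}\ge c_0Lu_t-2u_t\ge c_0Lu_t/2$, which implies \eqref{eq_charge}.
\end{proof}

We can now prove the central estimate.
The proof uses weighted occupation measures in the manner of Krylov and Bogolyubov: a sequence of counterexamples produces a measure whose support is safe.

\begin{proposition}
\label{prop_neuron}
If $\alpha\in(0,1)$ is not critical, then there exist $\kappa\in(0,\frac18]$ and $C<\infty$ such that every $\kappa$-neuron satisfies
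\begin{equation}
\E\Big[\sum_{t<\tau}\chi_t^\alpha\Big]\le C\,\E\Big[|v_0|^\alpha+|z_0|_\infty^\alpha+\sum_{t<\tau}|p_t|_\infty^\alpha\Big].
\end{equation}
\end{proposition}

\begin{proof}
Suppose not.
Then there are $\kappa_n\to0$ and $\kappa_n$-neurons with $\E[A]>n\E[R]$.
We omit the index $n$ from their notation.
By Lemma~\ref{lem_tight}, $\E[U]>0$ for large $n$, and $\E[R]/\E[U]\to0$.
Multiplying $(z,v)$ by a positive constant, we may assume that $\E[U]=1$.
Lemma~\ref{lem_pathwise} and H\"older's inequality then give
\begin{equation}
\label{eq_vanish}
\E[R+Z+O]\to0.
\end{equation}

\emph{Step 1: the limit measure.}
Let $G_{t,k}=u_t-z_{t,k}$ and $\xi_t=(u_t,v_t,G_t,\beta_t)$.
For $s>0$, we write $s\xi=(su,sv,sG,\beta)$.
Let $\Qm_n$ be the probability measure on pairs $(\omega,t)$ given by $\ind{t<\tau}(u_t^+)^\alpha\,\Pm(d\omega)$.
Under $\Qm_n$, the pair $(\xi_t/u_t,S_t)$ is a configuration with $u=1$, and $q_t$ is independent of it and has its usual law.
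The configurations with $u=1$ form a closed subset of $\Xi\times2^{\{1,\dots,K\}}$, in which $v$ is the only non-compact coordinate.
By \eqref{eq_tight} and \eqref{eq_vanish}, the laws of $(\xi_t/u_t,S_t)$ are tight.
We pass to a subsequence along which they converge weakly to a probability measure $\nu$.

Let $\langle\cdot\rangle$ denote the expectation when $(\xi,S)$ has law $\nu$, $q$ is an independent random batch, and $\xi'=T_q(\xi,S)$.
In each coordinate, $\xi_{t+1}/u_t$ differs from $T_{q_t}(\xi_t/u_t,S_t)$ by at most $2|p_t|_\infty/u_t+\kappa_n(1+|v_t|/u_t)$.
This tends to zero in $\Qm_n$-probability, since $\Qm_n[|p_t/u_t|_\infty^\alpha]\le\E[R]$.
As $T_q$ is continuous,
\begin{equation}
\label{eq_weak}
(\xi_t/u_t,\ \xi_{t+1}/u_t,\ p_t/u_t)\text{ under }\Qm_n\text{ converges in law to }(\xi,\xi',0).
\end{equation}
Furthermore, the distance of $\beta_t$ from $[y_-,y_+]$ is at most $\kappa_n+2(1-h)^t$, and $\Qm_n(t<T)\le T\,\E[Z]\to0$ for every $T$.
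Hence, $\beta\in[y_-,y_+]$ on the support of $\nu$.

\emph{Step 2: a balance inequality.}
Call a continuous function $F\colon\Xi\to\R$ admissible if $F(s\xi)=s^\alpha F(\xi)$ for $s>0$ and there is a constant $C_F$ such that $|F(\xi)|\le C_F(|u|+|v|)^\alpha$ and, for all our neurons and $t<\tau$,
\begin{equation}
\label{eq_admissible}
F(\xi_{t+1})-F(\xi_t)-C_F|p_t|_\infty^\alpha\le C_F(u_t^+)^\alpha.
\end{equation}
We claim that every admissible $F$ satisfies
\begin{equation}
\label{eq_balance}
\langle F(\xi')-F(\xi)\rangle\ge0.
\end{equation}
Indeed, the sum over $t<\tau$ of the left-hand side of \eqref{eq_admissible} is at least $-C_F(2Z+R)$, and the terms with $u_t\le0$ are non-positive.
By \eqref{eq_vanish} and homogeneity,
\begin{equation}
\liminf_{n\to\infty}\Qm_n\big[F(\xi_{t+1}/u_t)-F(\xi_t/u_t)-C_F|p_t/u_t|_\infty^\alpha\big]\ge0.
\end{equation}
The integrand is bounded above by $C_F$.
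So \eqref{eq_balance} follows from \eqref{eq_weak} and Fatou's lemma.

Let $\Sigma=\{(s\xi,S)\colon s>0,\ (\xi,S)\in\operatorname{supp}\nu\}$.
Since every batch has positive probability, \eqref{eq_balance} and continuity have the following consequence.
\begin{enumerate}
\item[$(*)$] If $F$ is admissible and $F(\xi')\le F(\xi)$ for all configurations in $\Sigma$ and all batches, then equality holds for all of them.
\end{enumerate}

\emph{Step 3: $\Sigma$ is safe.}
We have $\Qm_n[(u_{t+1}^-/u_t)^\alpha]=\E[O]\to0$.
By \eqref{eq_weak} and continuity, $u'\ge0$ on $\Sigma$ for every batch.
Let $\bar\nu$ be the law of $\xi$ under $\nu$, and define a measure $\nu'$ on $\{\xi\in\Xi\colon u=1\}$ by
\begin{equation}
\int\varphi\,d\nu'=\big\langle\ind{u'>0}(u')^\alpha\varphi(\xi'/u')\big\rangle.
\end{equation}
For bounded continuous $\varphi\ge0$, the function $F(\xi)=-\ind{u>0}u^\alpha\varphi(\xi/u)$ is admissible.
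So \eqref{eq_balance} yields $\nu'\le\bar\nu$.
If a batch gives $u'>0$ at a point of $\operatorname{supp}\nu$, then every neighborhood of $\xi'/u'$ has positive measure under $\nu'$, and hence under $\bar\nu$.
As there are only finitely many sets $S'$, one of them satisfies $(\xi'/u',S')\in\operatorname{supp}\nu$.

\emph{Step 4: property (a) of Lemma~\ref{lem_safe} holds on all of $\Sigma$.}
Let $G^*=\min\{G_k\colon y_k<y_+\}$ and
\begin{equation}
F(\xi)=-\operatorname{sgn}(v)\min\{|v|,G^*\}^\alpha.
\end{equation}
This function is admissible, because it is $\alpha$-H\"older continuous in $(v,G^*)$ and because $|v_{t+1}-v_t|\le u_t^+$ and $|G_{t+1}-G_t|_\infty\le2|p_t|_\infty$.
If $G^*=0$, then $F(\xi')=F(\xi)=0$.
If $G^*>0$, then all indices with gap zero have the label $y_+$.
In both cases of Lemma~\ref{lem_safe}, every $k\in S$ then satisfies $r_k=0$ or $y_k=y_+$.
Since $\beta\le y_+$, it follows that $v'\ge v$ and $F(\xi')\le F(\xi)$.
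By $(*)$, equality holds.
If $G^*=\infty$, this means that $v'=v$ for every batch.
Taking $e_i$ with $G_i=0$, we obtain $\beta=y_+$, and hence $r_k=0$ for all $k\in S$.
So the first alternative in (b) implies (a).
By symmetry, so does the second.
Therefore, on all of $\Sigma$,
\begin{equation}
\label{eq_linear}
u'\pm v'=(1\pm\Delta)(u\pm v),\qquad\text{where }\Delta=\sum_{k\colon G_k=0}q_kr_k.
\end{equation}

\emph{Step 5: $|v|\le u$ on $\Sigma$.}
The function $F=H(u,v)^{\alpha/2}$ is admissible, since
\begin{equation}
\sqrt{H(u_{t+1},v_{t+1})}\le|v_t|+u_t^+\le\sqrt{H(u_t,v_t)}+2u_t^+.
\end{equation}
By \eqref{eq_linear} and $u'\ge0$, we have $H(u',v')=(1-\Delta^2)H(u,v)$ on $\Sigma$.
Suppose that $|v|>u$ at some configuration in $\Sigma$, and let $G_i=0$.
By $(*)$, every batch gives $\Delta=0$.
In particular, $\beta=y_i$.
Now apply $e_k$ for some $k$ with $y_k\ne y_i$.
This leads to a configuration in $\Sigma$ with the same $(u,v,G)$ but with $\beta\ne y_i$, which contradicts what we have just shown.

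\emph{Step 6: conclusion.}
The function $F=((2u-|v|)^+)^\alpha$ is admissible, since $2u_{t+1}-|v_{t+1}|\le3u_t^++2|p_t|_\infty$.
So \eqref{eq_balance} gives $\int F\,d\nu'\ge\int F\,d\bar\nu$.
By Step 5, $F\ge1$ on the support of $\bar\nu$.
Together with $\nu'\le\bar\nu$, this shows that $\nu'=\bar\nu$.
Choose $I$ and $\sigma$ such that the finite measure $\mu$ on $J$ given by
\begin{equation}
\int\varphi\,d\mu=\int\ind{\{k\colon G_k=0\}=I}\,(1+\sigma v)^\alpha\,\varphi(\beta)\,\bar\nu(d\xi)
\end{equation}
is not zero.
Replacing $\bar\nu$ by $\nu'$ on the right-hand side and using \eqref{eq_linear}, we see that $\mu$ satisfies \eqref{eq_critical}.
After normalizing $\mu$, we conclude that $\alpha$ is critical, contrary to the assumption.
\end{proof}

\section{Main results}
\label{sec_main}

The following theorem is our main result.
The initial values are deterministic, and the only dimension that enters the bound is the width $m$ of the last hidden layer.

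\begin{theorem}
\label{thm_main}
Assume Setting~\ref{set_data}, and let $\varepsilon>0$ and $\Lambda\ge1$.
There exist $C,\delta>0$, depending only on $\varepsilon$, $\Lambda$, $y$, $M$, and $\gamma$, such that the following holds in Setting~\ref{set_net}.
If $\eta>0$ and
\begin{equation}
\max\big\{\|\bar w_0\|,\,|\bar b_0|,\,\|w_0\|,\,|b_0|,\,|v_0|\big\}\le\eta,
\end{equation}
then, with probability at least $1-C\exp\big(-(m^{1/2+\varepsilon}\eta)^{-\delta}\big)$,
\begin{enumerate}[(i)]
\item one has $|f_t(x)-f_t(x')|\le\eta^2$ for all $t\in\N_0$ and $x,x'\in\cX$, and
\item $(\vartheta_t,\bar w_t,\bar b_t,w_t,b_t,v_t)$ converges as $t\to\infty$, and $\rho(z_t(x_k))\to0$ for all $k\in\{1,\dots,K\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem_critical}, there is a non-critical $\alpha\in(0,1)$ with $1/\alpha\le1+\varepsilon$.
Let $\kappa$ be as in Proposition~\ref{prop_neuron}, and put $\ell=\min\{\sqrt\kappa/3,1/(16\Lambda)\}$ and $\zeta=m^{1/2+\varepsilon}\eta$.
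By enlarging $C$, we may assume that $\eta\le\zeta\le\ell$.
In the following, $C$ denotes constants with the dependence stated in the theorem.

For $i\in\{1,\dots,m\}$, let $v^i_t$ be the $i$-th coordinate of $v_t$, and let $z^i_t\in\R^K$ consist of the $i$-th coordinates of $z_t(x_1),\dots,z_t(x_K)$.
Define the activity $\chi^i_t$ as in \eqref{eq_activity}, and put
\begin{equation}
\chi_t=(\chi^1_t,\dots,\chi^m_t),\qquad X_t=\sum_{i=1}^m(\chi^i_t)^\alpha,\qquad\tau=\inf\{t\in\N_0\colon X_0+\dots+X_t>\ell^\alpha\}.
\end{equation}
Since $X_t$ is $\cF_t$-measurable, $\tau$ is a stopping time.
Moreover, $|\chi_t|^\alpha\le X_t$, and hence $\sum_{t<\tau}|\chi_t|\le\ell$.

\emph{Step 1: bounds up to time $\tau$.}
We show by induction that, for all finite $t\le\tau$,
\begin{equation}
\label{eq_induction}
\eta_t:=\max\{\|w_t\|,\|\bar w_t\|,|\bar b_t|\}\le2\eta\qquad\text{and}\qquad|\vartheta_t-\vartheta_0|\le1/\Lambda.
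\end{equation}
Suppose that this holds up to a time $t<\tau$.
Then $|\phi_t(x)|\le2\Lambda\eta_t$, $|\Gamma_{t,k}|\le|\chi_t|$, and $|\bar\Gamma_{t,k}|\le\eta_t|\chi_t|$.
By \eqref{eq_updates}, the increments of $w$, $\bar w$, and $\bar b$ in step $t$ have norm at most $2\Lambda\eta_t|\chi_t|$, and that of $\vartheta$ has norm at most $\Lambda\eta_t^2|\chi_t|$.
So $\eta_{t+1}\le\eta e^{2\Lambda\ell}\le2\eta$ and $|\vartheta_{t+1}-\vartheta_0|\le4\Lambda\eta^2\ell\le1/\Lambda$.
This proves \eqref{eq_induction}, and it follows that $|w_t\phi_t(x)|\le8\Lambda\eta^2\le\eta$.

A second induction gives, for all finite $t\le\tau$,
\begin{equation}
\label{eq_small}
\beta_t\in J,\qquad|v_t|,|b_t|\le2\ell,\qquad|f_t(x)-\beta_t|\le6\ell^2\le\kappa,\qquad|r_{t,k}|\le\tfrac14.
\end{equation}
Indeed, the last two bounds follow from the first two.
They imply in turn that $\beta_{t+1}\in J$ and that the increments of $v$ and $b$ have norm at most $|\chi_t|$.
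Consequently,
\begin{equation}
|f_t(x)-f_t(x')|\le2\Lambda|v_t|\,\|w_t\|\,\|\bar w_t\|\le16\Lambda\ell\eta^2\le\eta^2.
\end{equation}
On $\{\tau=\infty\}$, the increments of all parameters other than $\beta$ are summable, and $\chi_t\to0$.
So (i) and (ii) hold on this event, and it remains to bound $\Pm(\tau<\infty)$.

\emph{Step 2: the perturbations.}
By \eqref{eq_small}, for every $i$ and $T\in\N$, the process $(z^i_t,v^i_t,\beta_t,g_t)$ with $g_{t,k}=f_t(x_k)-\beta_t$ and the stopping time $\tau\wedge T$ form a $\kappa$-neuron.
Let $R^i$, $U^i$, and $Z^i$ be the associated quantities.
The perturbation $p^i_{t,k}$ is the $i$-th coordinate of $w_{t+1}\phi_{t+1}(x_k)-w_t\phi_t(x_k)$.
For $t<\tau$, the increment bounds of Step 1 and \eqref{eq_backbone} give
\begin{equation}
|\phi_{t+1}(x_k)-\phi_t(x_k)|\le C\eta|\chi_t|\qquad\text{and}\qquad|w_{t+1}\phi_{t+1}(x_k)-w_t\phi_t(x_k)|\le C\eta^2|\chi_t|.
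\end{equation}
Every $x\in\R^m$ satisfies $\sum_i|x_i|^\alpha\le m^{1-\alpha/2}|x|^\alpha$, and we have $m^{1-\alpha/2}\eta^\alpha\le\zeta^\alpha$.
Bounding maxima over $k$ by sums, we obtain
\begin{equation}
\label{eq_budget}
\sum_{i=1}^mR^i\le Cm^{1-\alpha/2}\Big(\eta^\alpha+\eta^{2\alpha}\sum_{t<\tau}X_t\Big)\le C\zeta^\alpha.
\end{equation}
Since $\sum_iU^i\le\ell^\alpha$, Lemma~\ref{lem_pathwise} and H\"older's inequality yield
\begin{equation}
\label{eq_size}
\sum_{i=1}^mZ^i\le C\zeta^{\alpha(1-\alpha)}.
\end{equation}
Both bounds are deterministic and uniform in $T$.

\emph{Step 3: the tail estimate.}
Fix $t\le T$, and condition on an atom of $\cF_t$ on which $t\le\tau$.
The neurons restarted at time $t$ are again $\kappa$-neurons.
Their initial values are controlled by \eqref{eq_size}, and their perturbations by \eqref{eq_budget}.
We apply Proposition~\ref{prop_neuron}, sum over $i$, and let $T\to\infty$.
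On $\{\tau<\infty\}$, the term $X_\tau$ is also bounded by \eqref{eq_size}.
With $\tilde X_s=X_s\ind{s\le\tau}$, we conclude that
\begin{equation}
\E\Big[\sum_{s\ge t}\tilde X_s\,\Big|\,\cF_t\Big]\le B:=C\zeta^{\alpha(1-\alpha)}\qquad\text{for all }t\in\N_0.
\end{equation}
As in Khasminskii's lemma, successive conditioning gives, for every $j\in\N$,
\begin{equation}
\E\Big[\Big(\sum_s\tilde X_s\Big)^j\Big]\le j!\,\E\Big[\sum_{s_1\le\dots\le s_j}\tilde X_{s_1}\cdots\tilde X_{s_j}\Big]\le j!\,B^j.
\end{equation}
Hence, $\E[\exp(\sum_s\tilde X_s/(2B))]\le2$, and $\Pm(\tau<\infty)\le2\exp(-\ell^\alpha/(2B))$.
This proves the theorem with $\delta=\alpha(1-\alpha)/2$.
\end{proof}

For fully connected networks, the constant $\Lambda$ can be chosen independently of the depth.

\begin{corollary}
\label{cor_full}
Let $\varepsilon>0$, and consider the recursion \eqref{eq_sgd} with $D\ge3$ and a deterministic initial value.
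Assume that, initially, $b_D\in J$, that $\|w_j\|,|b_j|\le\frac14$ for $j\le D-3$, and that $w_{D-2}$, $b_{D-2}$, $w_{D-1}$, $b_{D-1}$, and $w_D$ have norm at most $\eta$.
Then the conclusion of Theorem~\ref{thm_main} holds with $\cX=[-1,1]^d$, $m=a_{D-1}$, $f_t=\cR_a^{\Theta_t}$, and constants that depend only on $\varepsilon$, $d$, $y$, $M$, and $\gamma$.
\end{corollary}

\begin{proof}
Let $\psi$ be the output of the first $D-3$ hidden layers, and let $\Lambda=4\sqrt d$.
Within distance $1/\Lambda$ of $\vartheta_0$, we have $\|w_j\|,|b_j|\le1/2$.
So the input and the outputs of these layers have norm at most $\sqrt d$.
With respect to the parameters of layer $j$, both the Lipschitz constant of $\psi$ and the norm of its backpropagation Jacobian are therefore at most $2^{-(D-3-j)}(\sqrt d+1)$.
Summing over $j$ gives \eqref{eq_backbone}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_intro}]
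By enlarging $C$, we may assume that $c$ is small.
Since $W\le c^{-1/\lambda}$, all initial matrices and biases then have norm at most $dc^{1-1/\lambda}\le1/8$.
By \cite[Theorem 4.4.5]{Vershynin}, there is an absolute constant $C_0$ such that an $n_1\times n_2$ matrix with independent centered entries bounded by $c$ has norm at most $C_0c(\sqrt{n_1}+\sqrt{n_2}+s)$ with probability at least $1-2e^{-s^2}$.
We take $s=c^{-1/(2\lambda)}$.
Outside an event of probability $10\exp(-c^{-1/\lambda})$, the assumptions of Corollary~\ref{cor_full} then hold with $\eta=C_1c^{1-1/(2\lambda)}$, where $C_1$ depends only on $d$.
For small $c$, we have $\eta^2\le c$.
With $\varepsilon=(\lambda-1)/2$, we also have $a_{D-1}^{1/2+\varepsilon}\eta\le C_1c^{(\lambda-1)/(2\lambda)}$.
The theorem follows by applying Corollary~\ref{cor_full} conditionally on $\Theta_0$ and decreasing $\delta$.
\end{proof}

We close with two complements.
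The first shows that the random batches are responsible for the failure.
By a gradient flow we mean a locally absolutely continuous curve $(\theta_t)_{t\ge0}$ with $\dot\theta_t\in-\partial\cL(\theta_t)$ for almost all $t$, where $\partial\cL$ is the Clarke subdifferential of the training error $\cL(\theta)=\frac1K\sum_k|\cR^\theta_a(x_k)-y_k|^2$.

\begin{proposition}
\label{prop_flow}
Let $K=2$, $x_1\ne x_2$, $(y_1,y_2)=(0,1)$, and fix an architecture with $D\ge3$.
Initialize the output bias such that $\cR^\theta_a(x_1)+\cR^\theta_a(x_2)=1$, and all other parameters independently and uniformly in $[-c,c]$.
For all small $c$, with probability at least $\frac12\prod_{j=1}^{D-1}(1-2^{-a_j})$, every gradient flow from this initial value satisfies $\cL(\theta_t)\to0$.
In contrast, SGD satisfies $\Pm(\inf_t\cL(\Theta_t)\ge\frac14-c)\to1$ as $c\to0$.
\end{proposition}

\begin{proof}
Write $v=w_D^\top$, $\beta=b_D$, $s=\cR^\theta_a(x_2)-\cR^\theta_a(x_1)$, and $r=(\cR^\theta_a(x_1)+\cR^\theta_a(x_2)-1)/2$.
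Then $\cL=r^2+(1-s)^2/4$.
The statement about SGD thus follows from Corollary~\ref{cor_full} with $\eta=O(c)$.

Suppose that the two samples have different inputs to layer $j$ at initialization.
Then each neuron of this layer almost surely has two different preactivations, and the one for $x_1$ is positive with probability $1/2$, independently of the other neurons.
So the outputs of the layer differ with probability at least $1-2^{-a_j}$.
By the symmetry of $v$, with at least the stated probability we have $0<s<1$ initially, provided that $c$ is small.
On this event, $\cL(\theta_0)<1/4$.

Since $\cL$ is locally Lipschitz and semialgebraic, $\frac d{dt}\cL(\theta_t)=-|\dot\theta_t|^2$ for almost all $t$; see \cite[Section 5]{DDKL}.
So $\int_0^\infty|\dot\theta_t|^2dt\le1$ and $|\theta_t|\le|\theta_0|+\sqrt t$.
The partial gradient of $\cL$ in $(v,\beta)$ exists and is continuous in $\theta$, which gives
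\begin{equation}
\label{eq_flow}
\dot\beta=-2r,\qquad v^\top\dot v+(\beta-\tfrac12)\dot\beta=\tfrac12s(1-s)-2r^2.
\end{equation}
Suppose that $\lim_t\cL(\theta_t)>0$.
At all times at which $|r|$ is below a suitable positive constant, $|1-s|=2\sqrt{\cL-r^2}$ lies in a fixed compact subset of $(0,1)$, and the last expression in \eqref{eq_flow} is bounded away from zero.
At all other times, $|\dot\beta|$ is bounded away from zero.
Hence, $(1+t)|\dot\theta_t|^2$ is bounded away from zero, which contradicts the integrability of $|\dot\theta_t|^2$.
\end{proof}

The second complement shows that two hidden layers are needed.

\begin{proposition}
\label{prop_shallow}
Let $a=(1,1,1)$, let the training set consist of $(-1,0)$ and $(1,1)$, and let $\Theta_0$ be uniformly distributed on $[-c,c]^4$ with $c\le\frac18$.
Then the probability that $\sup_t|\cR^{\Theta_t}_a(1)-\cR^{\Theta_t}_a(-1)|>\frac18$ is bounded below by a positive constant that does not depend on $c$.
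\end{proposition}

\begin{proof}
Write the realization as $v\rho(wx+b)+\beta$, and let $z=w+b$ and $g=vz$.
The initial event $\{b<w,\ z>\sqrt2|v|\}$ has a positive probability that does not depend on $c$.
We work on this event.
The second sample changes $w$ and $b$ by the same amount, so the neuron is never active on the first.
As long as $|g_t|\le1/8$, we have $\beta_t\in J$, and step $t$ multiplies $z_t\pm\sqrt2v_t$ by $1\pm\Delta_t$, where $\Delta_t=\sqrt2hq_{t,2}(1-\beta_t-g_t)$ satisfies $|\Delta_t|\le\sqrt2/4$.
In particular, $z_t$ stays positive, and $g_t$ is the difference of the two outputs.

Suppose that $|g_t|\le1/8$ for all $t$.
By the law of large numbers for bounded martingale differences, we may almost surely replace $q_{t,2}$ by $1/2$ in time averages.
From $\beta_{t+1}-\beta_t=h(q_{t,2}(1-g_t)-\beta_t)$, we see that the time average of $\beta_t+g_t/2$ tends to $1/2$.
So the time average of $1-\beta_t-g_t$ is asymptotically at least $7/16$, while each term is at least $-1/4$.
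Since $\log(1+x)\ge\frac45x-\frac12x^-$ for $|x|\le\sqrt2/4$, it follows that $z_t+\sqrt2v_t\to\infty$.
As $z_t^2-2v_t^2$ is positive and non-increasing, this implies $g_t\to\infty$, a contradiction.
\end{proof}

\end{document}
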